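# Change Point Estimation in Dependent Panels at the Mahalanobis Rate, and the Price of Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel of $p$ series with vector MA($\infty$) errors is observed at $n$ dates, and its mean shifts once by $\delta$. Bhattacharjee, Banerjee and Michailidis bounded the error of the least squares date in terms of the noisiest direction of the panel. We construct an estimator governed instead by $\Lambda=\delta'\Omega^{-1}\delta$, where the long-run covariance matrix $\Omega$ is unknown and unstructured. If the errors have four moments and memory $m$ with $pm\le cn$, it dates the change to within $1/\Lambda+p/(n\Lambda^2)$ observations. We also show that the restriction on $pm$ is intrinsic. For Gaussian errors and $p\le cn$, the second term of the minimax error is multiplied by $\exp\{\Theta(pm/n)\}$ throughout the range $pm/n\le\log p$. A ridge version covers $p>n$. We derive limit distributions and a plug-in confidence interval.

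## 1 Introduction

Dating a shift in the mean is a classical problem of time series analysis. In economics, finance and genomics the shift is often shared by many series that are correlated both with one another and over time. The usual model is
$$X_t=\mu_1+\delta\, I(t>k_0)+\varepsilon_t\in\mathbb R^p,\qquad \varepsilon_t=\sum_{j\ge0}A_j\eta_{t-j},\qquad 1\le t\le n.\tag{1.1}$$
Let $\gamma_p=\sum_j\|A_j\|$. Bhattacharjee, Banerjee and Michailidis (2019), henceforth BBM, state in their Theorem 2.1 that
$$\frac{n|\delta|^2}{p\gamma_p^2}\to\infty\quad\Longrightarrow\quad \hat k_{LS}-k_0=O_P\Big(\frac{\gamma_p^2}{|\delta|^2}\Big).\tag{1.2}$$
Their Theorem 2.2 gives limit laws. One common factor can make $\gamma_p$ a power of $p$, and BBM attribute the resulting loss to cross-sectional dependence. This paper asks how much of that loss is necessary.

**Literature review:** Bai (2010) treated independent panels, and Horváth et al. (2015) allowed a common factor. For independent observations with covariance $\Sigma$, Wang and Shao (2023) obtained the error $\operatorname{tr}(\Sigma^2)/(n|\delta|^4)$ and its limit law for weak signals, under conditions that exclude a dominant factor. When $\Sigma=I$ they reach the dense detection threshold $n|\delta|^2\asymp\sqrt p$ (see Liu et al., 2021) up to a logarithm. Wang et al. (2026) allow serial dependence, assume that $\Omega$ is well conditioned, and obtain the error $\sqrt p/|\delta|^2+\sqrt n/|\delta|$. All of these rates are Euclidean.

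For temporally independent data, Aston and Kirch (2018) studied the optimal projection $\Sigma^{-1}\delta$. Wang and Samworth (2018) estimated it by sample splitting when $\Sigma$ is structured, and Li and Xu (2026) developed ridge-normalized tests. The closest work under temporal dependence is Sun, Karmakar and Michailidis (2026). They attain the rate $1/\Lambda$ in a sufficiently sparse Gaussian VAR with spherical innovations, assuming the condition in (1.2) and $n\Lambda\gg p\log n$.

**Key contributions:**

1. Theorem 2.1 gives a rate for a family of projection estimators. One member recovers (1.2) under the hypotheses of BBM. Another attains $1/\Lambda+p/(n\Lambda^2)$ once $n\Lambda\gg\sqrt p$ and $pm\le cn$. It needs no sparsity, banding, factor structure or bound on the eigenvalues of $\Omega$.
2. Theorem 2.2 shows that this rate is minimax and determines what happens as $pm/n$ grows. For weak signals, unknown cross-sectional dependence costs only a constant factor if and only if $pm=O(n)$. Beyond that point the cost grows exponentially in $pm/n$, at least until it is nearly of order $p$. We know of no earlier result of this kind.
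3. Theorems 2.3 and 3.1 give limit laws and a confidence interval on the improved scale.

Some of the papers above cover nonlinear errors or exploit sparsity when $p>n$, and we do not subsume those features.

Section 1.1 describes the model. Section 2 contains the estimator, its asymptotic properties and examples, and Section 3 treats inference. All proofs are in Section 4.

### 1.1 Modeling Framework

In (1.1) the coordinates of the $\eta_t$, $t\in\mathbb Z$, are i.i.d. with mean 0, variance 1 and fourth moment at most a fixed $\nu$. We assume $\gamma_p<\infty$, $\delta\neq0$ and $k_0\in W_0=[c^*n,(1-c^*)n]$ for a fixed $c^*\in(0,1/2)$. Time intervals consist of integers. All other parameters may depend on $n$, and $p\to\infty$ with $n$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_4=\|M'M\|_F^{1/2}$. Thus $\|M\|\le\|M\|_4\le\|M\|_F$ and $\|M_1'M_2\|_F\le\|M_1\|_4\|M_2\|_4$.

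Theorem 2.1 uses only this model. The other results also use the following definition of memory $m\ge1$, in which $K$ is fixed.

**(A)** $A_j=B\Phi_j$, where $B$ is invertible, $\sum_j\Phi_j=I$ and $\sum_j(1+j/m)^{1/2}\|\Phi_j\|\le K$.

This is a scaled form of the summability condition of Phillips and Solo (1992). The matrix $B$ is otherwise arbitrary. The long-run covariance matrix is $\Omega=BB'$, and
$$\Lambda=\delta'\Omega^{-1}\delta\ \ge\ |\delta|^2/\gamma_p^2 .$$

## 2 The change point estimator and its asymptotic properties

Choose, deterministically, an integer buffer length $\ell\le c^*n/5$, an integer bandwidth $b\le\ell/2$ and a ridge $\lambda\in[0,\infty]$. Put $N=\lfloor\ell/(2b)\rfloor$. We use differences of adjacent blocks, as in Wu and Zhao (2007):
$$D_i=\frac1{\sqrt{2b}}\sum_{t=1}^b\big(X_{(2i-2)b+t}-X_{(2i-1)b+t}\big),\qquad\hat\Omega=\frac1N\sum_{i=1}^ND_iD_i',\qquad\Omega_b=E\hat\Omega .$$
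Let $\hat R=(\hat\Omega+\lambda I)^{-1}$, with $\hat R=0$ if the inverse does not exist. Let $R=(\Omega_b+\lambda I)^{-1}$, which we assume exists. For $\lambda=\infty$ set $\hat R=R=I$.

A *scan* of a window $W=[k_1,k_2]\subset W_0$ computes
$$\hat\delta=\bar X_{(k_2+2\ell,\,n]}-\bar X_{(2\ell,\,k_1-2\ell]},\qquad Y_t=\hat\delta'\hat RX_t,\qquad y_-=\bar Y_{(k_1-\ell,\,k_1]},\qquad y_+=\bar Y_{(k_2,\,k_2+\ell]},$$
where bars denote averages. It returns
$$k(W)=\arg\min_{k\in W}\Big\{\sum_{t=k_1+1}^k(Y_t-y_-)^2+\sum_{t=k+1}^{k_2}(Y_t-y_+)^2\Big\}.$$
Our estimator scans twice:
$$\tilde k=k(W_0),\qquad j=\lfloor\tilde k/\ell\rfloor,\qquad\hat k=k\big(W_0\cap[(j-1)\ell,(j+2)\ell]\big).$$
The second scan matters only for the constant in the limit law.

Dependence is now measured after standardization by $R$:
$$\gamma=\sum_j\|R^{1/2}A_j\|,\quad\gamma_4=\sum_j\|R^{1/2}A_j\|_4,\quad\gamma_F=\sum_j\|R^{1/2}A_j\|_F,\quad\rho=\sum_{j\ge\ell}\|R^{1/2}A_j\|_F .$$
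Define also
$$J=\delta'R\delta,\qquad\sigma=\sum_j|A_j'R\delta|,\qquad h=\frac{\sigma^2+\gamma_4^4/n}{J^2},\qquad\kappa=\frac{(1+\gamma)^2\gamma_F^2}{N}.$$
We need a signal condition, and a condition under which $R$ can be learned. In the latter, $c_0>0$ is a small constant depending only on $\nu$.

**(S)** $h=o(\ell)$ and $\rho\gamma_F=o(nJ)$.

**(L)** Either $\lambda=\infty$, or $N\to\infty$, $\rho=O(\gamma)$ and $\kappa\le c_0$.

**Theorem 2.1.** *Under (S) and (L), $\hat k-k_0=O_P(h)$.*

**Remark 2.1.** Take $\lambda=\infty$ and $\ell=\lfloor c^*n/5\rfloor$. Then $\sigma\le\gamma_p|\delta|$, $\gamma_4^4\le p\gamma_p^4$ and $\rho\gamma_F\le p\gamma_p^2$. The condition in (1.2) therefore implies (S) and $h\le(1+o(1))\gamma_p^2/|\delta|^2$. For independent observations, the second term of $h$ is the rate of Wang and Shao. The gain over these rates comes from $\lambda<\infty$.

**Corollary 2.1.** *There is $c_1=c_1(\nu,c^*,K)>0$ with the following property. Assume (A), and take $\lambda=0$, $\ell=\lfloor c^*n/5\rfloor$ and $12K^2m\le b\le c_1n/p$. If $n\Lambda/\sqrt p\to\infty$, then*
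$$\hat k-k_0=O_P\Big(\frac1\Lambda+\frac p{n\Lambda^2}\Big).$$

Such a bandwidth exists when $pm/n$ is small. The next theorem shows that no other method avoids a restriction of this form.

Let $\mathcal P(m,\Lambda)$ consist of all models (1.1) with Gaussian innovations that satisfy (A) and $\delta'\Omega^{-1}\delta\ge\Lambda$. Let $r^*$ be the least positive integer $r$ for which some estimator $\check k$, possibly randomized, has $P(|\check k-k_0|\ge r)\le1/8$ throughout $\mathcal P(m,\Lambda)$. Put
$$r(x)=\min\Big\{n,\ 1+\frac1\Lambda+x\,\frac p{n\Lambda^2}\Big\}.$$

**Theorem 2.2.** *Let $K\ge3$. There are $c,C>0$, depending only on $K$ and $c^*$, such that for all $C\le p\le cn$, $m\ge1$ and $\Lambda>0$,*
$$c\,r(\Psi)\ \le\ r^*\ \le\ C\,r\big(e^{Cpm/n}\big),\qquad\Psi=\min\big\{e^{cpm/n},\,p/\log p\big\}.$$
*Moreover, $r^*\ge cn$ whenever $n\Lambda\le c\Psi\sqrt p$.*

**Remark 2.2.** For $pm/n\le\log p$ the two bounds agree at every signal strength, up to constant factors and the constant in the exponent. If $\sqrt p\ll n\Lambda\le p$, then $r^*\asymp r(1)$ if and only if $pm=O(n)$. We do not determine the exact order when $pm/n\gg\log p$.

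**Remark 2.3.** The exponential factor comes from not knowing $B$. If $B$ is known, apply Theorem 2.1 with $\lambda=\infty$ to $B^{-1}X_t$. This gives the rate of Corollary 2.1 once $n\Lambda\gg\sqrt{p(1+pm/n)}$. Suppose that $pm/n$ is a large constant times $\log p$. Then $n\Lambda\gg\sqrt{p\log p}$ suffices for consistency when $B$ is known, whereas $n\Lambda\gtrsim p^{3/2}/\log p$ is necessary when it is not.

### 2.1 Asymptotic distribution of the estimator

We strengthen the assumptions as follows.

**(D)** $k_0/n\to\tau\in(c^*,1-c^*)$, $m=o(\ell)$ and $\ell=o(n)$. If $\lambda<\infty$, also $\kappa\to0$ and $\rho=o(\gamma)$.

Let $\chi=\arg\max_{s\in\mathbb R}\{\mathbb B(s)-|s|/2\}$, where $\mathbb B$ is a two-sided standard Brownian motion. Set
$$V=\delta'R\Omega R\delta+\frac{\operatorname{tr}\{(R\Omega)^2\}}{n\tau(1-\tau)},\qquad H=\frac V{J^2}.$$

**Theorem 2.3.** *Assume (A), (S), (L) and (D).*

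*(a) If $H\to0$, then $P(\hat k=k_0)\to1$.*

*(b) If $H/m\to\infty$ and $\gamma^4=o(nV)$, then $(\hat k-k_0)/H\xrightarrow{\mathcal D}\chi$.*

*(c) Suppose that $H=O(1)$, $\gamma_4^4=o(nJ^2)$, and $(\delta'R\varepsilon_t/J)_t$ converges in finite-dimensional distributions to $(Z_t)_t$. Put $Z(s)=\sum_{t=1}^sZ_t$ for $s\ge0$ and $Z(s)=-\sum_{t=s+1}^0Z_t$ for $s<0$. If $|s|/2+Z(s)$ almost surely has a unique minimizer over $\mathbb Z$, then $\hat k-k_0$ converges to it in distribution.*

**Corollary 2.2.** *Assume (A), $\lambda=0$ and $k_0/n\to\tau\in(c^*,1-c^*)$. Put*
$$H_0=\frac1\Lambda+\frac p{n\tau(1-\tau)\Lambda^2}.$$
*Suppose that $m=o(b)$, $pb+H_0=o(\ell)$ and $\ell=o(n)$. Then (S), (L) and (D) hold, $H/H_0\to1$, and the conditions on $\gamma$ and $\gamma_4$ in (b) and (c) are automatic.*

**Discussion of Theorem 2.3.** Suitable $b$ and $\ell$ exist whenever $pm=o(n)$ and $n\Lambda\gg\sqrt p$. Under the condition in (1.2), $H_0\sim1/\Lambda$, which is the scale obtained from the true projection $\Omega^{-1}\delta$. The corresponding least squares scale is $\delta'\Omega\delta/|\delta|^4$. By Cauchy–Schwarz it is larger unless $\delta$ is an eigenvector of $\Omega$, and the ratio can be arbitrarily large.

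### 2.2 Illustrative Examples

**Example 2.1 (VARMA errors).** If $\|A_j\|\le C\theta^j$ with $\theta<1$, and $\|(\sum_jA_j)^{-1}\|$ is bounded, then (A) holds with $m=1$. It continues to hold after the series are mixed by any invertible matrix, however ill conditioned. Corollary 2.1 then allows $p$ to be a small multiple of $n$.

**Example 2.2 (A strong factor, with $p>n$ allowed).** BBM consider $A_j=\theta^j\{(1-\varrho)I+\varrho\mathbf 1\mathbf 1'\}$ with $|\theta|<1$ and $0<\varrho<1$. Here (1.2) requires $n|\delta|^2\gg p^3$ and gives the error $p^2/|\delta|^2$.

Suppose that $p=o(n^2)$ and that the angle between $\delta$ and the line through $\mathbf 1$ is bounded below. Take $b=1$, $\lambda=\sqrt p$ and $\ell\asymp n$. The matrix $\Omega_b$ has one eigenvalue of order $p^2$, and its others are of order 1. Hence
$$\gamma\asymp\gamma_4\asymp1,\qquad\gamma_F^2\asymp\sqrt p,\qquad J\asymp|\delta|^2/\sqrt p,\qquad\sigma^2\lesssim|\delta|^2/p,$$
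and $\rho$ is exponentially small in $n$. Theorem 2.1 requires only $n|\delta|^2\gg\sqrt p$, and it gives the error $|\delta|^{-2}+p/(n|\delta|^4)$.

## 3 Data Driven Inference

Take $\lambda=0$ and compute, from the second scan,
$$\hat H=\hat\delta'\hat R\hat\delta\,/\,(y_+-y_-)^2 .$$

**Theorem 3.1.** *Under the assumptions of Corollary 2.2, $\hat H/H_0\to1$ in probability. For $q>0$, the coverage of $[\hat k-q\hat H,\hat k+q\hat H]$ tends to $P(|\chi|\le q)$ if $H_0/m\to\infty$, and to 1 if $H_0\to0$.*

The user need not know which term of $H_0$ dominates. The adaptive procedure of BBM assumes bandable coefficients and sub-Gaussian innovations, and neither is needed here. Their procedure also addresses the discrete regime (c), for which we make no coverage claim.

## 4 Supplementary material: Proofs

The constants $c,C$ depend only on $\nu,c^*,K$ and may change from line to line.

### 4.1 Useful lemmas

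For a random sequence $\zeta$ on a time interval, define
$$\|\zeta\|_*=\max_{\mathcal I}\ |\mathcal I|^{-1/2}\,E\max_{\mathcal I'\subset\mathcal I}\Big|\sum_{t\in\mathcal I'}\zeta_t\Big|,$$
where $\mathcal I$ and $\mathcal I'$ range over subintervals. We regard $\eta$ as a single sequence containing all the scalar innovations.

**Lemma 4.1.** *Let $a=(a_s)$ be deterministic and finitely supported.*

*(a) Let $\zeta_t=\sum_jM_j\eta_{t-j}$. The $L^2$ norms of $\sum_sa_s\zeta_s$ and $\max_{\mathcal I'\subset\mathcal I}|\sum_{\mathcal I'}\zeta_t|$ are at most $|a|\sum_j\|M_j\|_F$ and $4|\mathcal I|^{1/2}\sum_j\|M_j\|_F$, respectively.*

*(b) For Hilbert–Schmidt maps, $\operatorname{Var}\langle\mathcal L_1\eta,\mathcal L_2\eta\rangle\le C\|\mathcal L_1\|^2\|\mathcal L_2\|_F^2$.*

*(c) If $\zeta_t=\sum_sa_s\eta_s'M\eta_t$, then $\|\zeta-E\zeta\|_*\le C|a|\,\|M\|_F$.*

*Proof.* For (a), apply Minkowski's inequality over $j$, followed by orthogonality or Doob's inequality. Expanding the square gives $\operatorname{Var}(\eta'M\eta)\le C\|M\|_F^2$, which proves (b). For (c), separate the terms with $s<t$, $s>t$ and $s=t$. They form martingale differences, reversed martingale differences and independent variables, respectively. Each has variance at most $C|a|^2\|M\|_F^2$, so Doob's inequality applies. ∎

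Fix a deterministic window $W=[k_1,k_2]\subset W_0$ containing $k_0$. From now on $\|\cdot\|_*$ is taken on $W^+=(k_1-\ell,k_2+\ell]$. We have
$$\hat\delta=\delta+e,\qquad e=\sum_sa_s\varepsilon_s,\qquad\max_s|a_s|\le C/n,\qquad|a|\le C/\sqrt n .$$
Split $\varepsilon_t=\varepsilon_t^0+\varepsilon_t^1$ into the lags $j<\ell$ and $j\ge\ell$. Split $e=e^0+e^1$ accordingly, and put $w=\delta+e^0$. Then
$$\hat\Omega,\quad e^0\quad\text{and}\quad(\varepsilon^0_t)_{t\in W^+}\quad\text{are mutually independent.}\tag{4.1}$$
Indeed, they involve the innovations at times $(-\infty,\ell]$, $(\ell,k_1-2\ell]\cup(k_2+\ell,n]$ and $(k_1-2\ell,k_2+\ell]$, respectively.

Let $\Delta=\hat\delta'\hat R\delta$ and $\xi_t=\hat\delta'\hat R\varepsilon_t$. Let $\bar\xi$ be the mean of $\xi$ over the two blocks that define $y_\pm$. Write $\Sigma_s(\zeta)=\sum_{k_0<t\le k_0+s}\zeta_t$ for $s\ge0$, and $\Sigma_s(\zeta)=-\sum_{k_0+s<t\le k_0}\zeta_t$ for $s<0$. The scan criterion at $k_0+s$, minus its value at $k_0$, equals $2(y_+-y_-)\mathbb M(s)$, where
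$$\mathbb M(s)=\Delta|s|/2+\Sigma_s(\xi)-s\bar\xi.\tag{4.2}$$

**Lemma 4.2.** *Suppose that on an event $\mathcal E$ we have $\Delta\ge\Delta_0>0$ and $\xi_t=\zeta_t+d_t$ on $W^+$, where $\|\zeta\|_*\le\alpha$ and $|d_t|\le\Delta_0/16$. Then for $0<r\le\ell$,*
$$P\big(\mathcal E\cap\{|k(W)-k_0|\ge r\}\big)\le C\alpha/(\Delta_0\sqrt r).$$

*Proof.* Apply Markov's inequality to the dyadic ranges $2^i(r\vee1)\le|s|<2^{i+1}(r\vee1)$ and to the two blocks defining $y_\pm$. Outside an event of the stated probability, $|\Sigma_s(\zeta)|\le\Delta_0|s|/16$ for all $|s|\ge r$, and both block means of $\zeta$ are at most $\Delta_0/16$ in absolute value. On $\mathcal E$ this gives $y_+>y_-$ and $\mathbb M(s)\ge\Delta_0|s|/4>\mathbb M(0)$ for $|s|\ge r$. ∎

**Lemma 4.3.** *Under (A), $\big|(x'\Omega_bx/x'\Omega x)^{1/2}-1\big|\le K\sqrt{3m/b}$ for every $x\ne0$.*

*Proof.* Write $D_1=\sum_t\psi_t\varepsilon_t$. Then $|\psi|=1$ and $|\psi-\psi_{\cdot+j}|^2\le3j/b$. The variable $x'B\sum_t\psi_t\eta_t$ has variance $x'\Omega x$. Since $\sum_j\Phi_j=I$, its $L^2$ distance from $x'D_1$ is at most $|B'x|\sum_j\|\Phi_j\|\sqrt{3j/b}$. ∎

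**Standardization.** In the next lemma, and in the proofs of Theorems 2.1, 2.3 and 3.1, we replace $X_t$ by $R^{1/2}X_t$ and keep the symbols $\delta,A_j,B,\hat\Omega,\Omega_b$. Then $J=|\delta|^2$. For $\lambda<\infty$ we have $\Omega_b\preceq I$ and
$$Y_t=\hat\delta'S^{-1}X_t,\qquad S=\hat\Omega+I-\Omega_b .$$
Put $\sigma(x)=\sum_j|A_j'x|\le\gamma|x|$, and define
$$\mathcal G=\{S\succeq24^{-2}I\},\qquad Q=(S^{-1}-I)\,1_{\mathcal G}.$$
Thus $\|Q\|\le C$. For $\lambda=\infty$ set $S=I$ and $Q=0$.

**Lemma 4.4.** *Let $\lambda<\infty$. (a) For fixed $x$, $E|Qx|^2\le C\gamma_F^2\sigma(x)^2/N$. (b) Under (L), $P(\mathcal G)\to1$.*

*Proof.* (a) Let $\mathcal L_x$ map $\eta$ to $(x'D_i)_{i\le N}$. The time weights of the $D_i$ are orthonormal, so $\|\mathcal L_x\|\le\sigma(x)$. Also $\|\mathcal L_x\|_F^2=Nx'\Omega_bx$ and $\operatorname{tr}\Omega_b\le\gamma_F^2$. Lemma 4.1(b) gives
$$\operatorname{Var}(y'Sx)\le C\sigma(x)^2\,y'\Omega_by/N.\tag{4.3}$$
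Sum over an orthonormal basis of vectors $y$, and use $|Qx|\le C|(S-I)x|$.

(b) We first prove that every Hilbert–Schmidt map $\mathcal L$ into $\mathbb R^N$, with $F=\|\mathcal L\|_F$, satisfies
$$P(|\mathcal L\eta|<F/6)\le3\exp(-cF^2/\|\mathcal L\|^2).\tag{4.4}$$
We use Corollary 2.4 of Rudelson and Vershynin (2013). It states that if $U$ has independent standardized coordinates of bounded sub-Gaussian norm, then for every $y$,
$$P(|MU-y|<\|M\|_F/2)\le2\exp(-c\|M\|_F^2/\|M\|^2).$$
Choose finitely many columns of $\mathcal L$ whose squared norms sum to at least $F^2/2$. Let $\mathcal J$ consist of those whose innovation has square at most $8\nu$. Each belongs to $\mathcal J$ independently with probability at least $7/8$. By Chernoff's bound, the columns in $\mathcal J$ have total squared norm at least $F^2/4$, except with probability $\exp(-cF^2/\|\mathcal L\|^2)$. Condition on $\mathcal J$ and on all innovations outside it. Those inside it are then i.i.d. and bounded, with variance at least $7/8-1/49>1/2$. The quoted bound gives (4.4).

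We obtain uniformity by Gaussian smoothing, following the idea of Oliveira (2016). Let
$$\mathcal B=\{\theta:\ \sigma(\theta)\le1+\gamma,\ \ \theta'\Omega_b\theta\ge1/4,\ \ \theta'\hat\Omega\theta<12^{-2}\}.$$
By (4.4), $P(\theta\in\mathcal B)\le3e^{-2\beta}$ for each $\theta$, where $\beta=c_2N/(1+\gamma)^2$ and $c_2=c_2(\nu)$. Since $\gamma^4\le\kappa N$, we have $\beta\to\infty$.

Let $z$ have law $\pi=\mathcal N(0,\beta^{-1}I)$, independently of the data. Then $E\sigma(z)\le(\kappa/c_2)^{1/2}$, and the conditional mean of $z'\hat\Omega z$ is $\operatorname{tr}\hat\Omega/\beta$. Lemma 4.1(b) gives $\operatorname{Var}(\operatorname{tr}\hat\Omega)\le C\gamma^2\gamma_F^2/N\le C\kappa$. Hence $\operatorname{tr}\hat\Omega/\beta\le2c_0/c_2$ with probability tending to one. On that event, for small $c_0$,
$$\pi\{z:\ \sigma(z)\le1/4,\ z'\hat\Omega z\le24^{-2}\}\ge1/2.$$
Suppose in addition that $x'Sx<24^{-2}$ for some unit vector $x$. Then $x'\hat\Omega x<24^{-2}$ and $x'\Omega_bx>(3/4)^2$. Since $z'\Omega_bz\le\sigma(z)^2$, we have $x+z\in\mathcal B$ for every $z$ in the displayed set. Cauchy–Schwarz, applied to the likelihood ratio of the shifted Gaussian law, gives $1/4\le e^\beta\pi(\mathcal B)$. By Fubini's theorem and Markov's inequality, this has probability at most $12e^{-\beta}\to0$. ∎

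### 4.2 Proof of Theorem 2.1 and Corollary 2.1

Put $\alpha=J\sqrt h=(\sigma^2+\gamma_4^4/n)^{1/2}$. On $\mathcal G$ we have $\xi_t=\hat\delta'\varepsilon_t+\hat\delta'Q\varepsilon_t$.

**The leading term.** Let
$$d_t=E(e'\varepsilon_t)=\sum_{i,j}a_{t-j+i}\operatorname{tr}(A_i'A_j).$$
For $t\in W^+$ only pairs with $|i-j|>\ell$ contribute, so $|d_t|\le C\rho\gamma_F/n=o(J)$. Apply Lemma 4.1(a) to $\delta'\varepsilon_t$, and Lemma 4.1(c) to each pair of lags in $e'\varepsilon_t$. This gives
$$\|\hat\delta'\varepsilon-d\|_*\le4\sigma+C|a|\sum_{i,j}\|A_i'A_j\|_F\le C\alpha.\tag{4.5}$$

**The effect of estimating $R$.** Let $\lambda<\infty$ and $\epsilon=\gamma_F/\sqrt N$, so that $\gamma\epsilon\le\sqrt\kappa$. Lemma 4.1(a) gives $\|\sigma(w)\|_{L^2}\le C\alpha$. By (4.1) and Lemma 4.4(a), $\|Qw\|_{L^2}\le C\epsilon\alpha$. The same lemma applied to the columns of $A_j$, together with Minkowski's inequality, gives
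$$\sum_j(E\|QA_j\|_F^2)^{1/2}\le C\epsilon\sum_{i,j}\|A_i'A_j\|_F\le C\epsilon\gamma_4^2 .$$
Lemma 4.1(a) now yields
$$\|w'Q\varepsilon^0\|_*\le C\gamma\epsilon\alpha,\qquad\|w'Q\varepsilon^1\|_*\le C\rho\epsilon\alpha,$$
$$\|(e^1)'Q\varepsilon^0\|_*\le C\rho\epsilon\gamma_4^2/\sqrt n,\qquad\|(e^1)'Q\varepsilon^1\|_*\le C\rho^2/\sqrt n .$$
The first bound conditions on $Qw$. The other three use Cauchy–Schwarz, and the last two use $\|e^1\|_{L^2}\le C\rho/\sqrt n$. In the third, the partial sums of $Q\varepsilon_t^0$ are bounded conditionally on $Q$. Since $\gamma\le\gamma_4$, the four bounds add up to
$$\|\hat\delta'Q\varepsilon\|_*\le C\alpha\{\sqrt\kappa\,(1+\rho/\gamma)+(\rho/\gamma)^2\}=O(\alpha).\tag{4.6}$$

**The signal.** On $\mathcal G$, $\Delta=\delta'S^{-1}\delta+e'\delta+e'Q\delta$. We have $E|e'\delta|\le C\sigma/\sqrt n$. Conditioning for $e^0$ and Cauchy–Schwarz for $e^1$ give $E|e'Q\delta|\le C(\gamma+\rho)\epsilon\sigma/\sqrt n$ when $\lambda<\infty$. Both bounds are $O(J\sqrt{h/n})=o(J)$.

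For $\lambda<\infty$, (4.3) shows that $\delta'S\delta$ has mean $J$ and variance at most $C\gamma^2J^2/N=o(J^2)$. Moreover $\delta'S^{-1}\delta\ge J^2/\delta'S\delta$, and $E|\delta'Q\delta|\le C\sqrt\kappa J$. Hence
$$1-o_P(1)\le\Delta/J\le1+O_P(\sqrt\kappa)+o_P(1).\tag{4.7}$$
The term in $\kappa$ is absent for $\lambda=\infty$.

Lemma 4.2 with $\Delta_0=J/2$ now gives $k(W)-k_0=O_P(h)$ for every deterministic sequence of windows containing $k_0$. In particular, $|\tilde k-k_0|\le\ell/2$ with probability tending to one. On that event the second window is one of at most two deterministic windows, each of which contains $W_0\cap[k_0-\ell/2,k_0+\ell/2]$. A union bound proves Theorem 2.1.

For Corollary 2.1, return to the original coordinates. By Lemma 4.3, the singular values of $R^{1/2}B$ lie in $[2/3,2]$. Therefore
$$\gamma\asymp1,\qquad\gamma_F^2\asymp\gamma_4^4\asymp p,\qquad J\asymp\Lambda,\qquad\sigma^2\le C\Lambda,\qquad\rho^2\le Cpm/\ell.\tag{4.8}$$
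Thus $\kappa\le Cc_1$, $\rho=O(1)$ and $\rho\gamma_F=O(\sqrt p)$. Conditions (S) and (L) follow, as does the stated rate. ∎

### 4.3 Proof of Theorem 2.2

**Upper bound.** Take $\lambda=0$, $\ell=\lfloor c^*n/5\rfloor$ and $b=\lfloor\ell/(4p)\rfloor$. Then $N\ge2p$ and $m/b\le Cpm/n$. The procedures below are invariant under invertible linear maps, so we may assume $B=I$ and $|\delta|^2\ge\Lambda$.

*Step 1: the spectrum of $\hat\Omega$.* We show that, with $K_1=200K$ and some $\Xi=Ce^{Cpm/n}\ge 1$,
$$P\big(\Xi^{-1}I\preceq\hat\Omega\preceq K_1^2I\big)\ge0.98.\tag{4.9}$$
The matrix with rows $D_i'$ equals $\sum_jG_j\Phi_j'$, where each $G_j$ is an $N\times p$ standard Gaussian matrix. Since $E\|G_j\|\le2\sqrt N$, the upper inequality fails with probability at most $0.01$.

For the lower inequality, fix a unit vector $x$ and put $F(z)=\sum_j\Phi_j'x\,z^j$. On the closed unit disc, $|F|\le K$. With $\epsilon=1/\{4K^2(m+b)\}$,
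$$|F(1-\epsilon)-x|\le\sum_j\|\Phi_j\|\sqrt{j\epsilon}\le1/2 .$$
The function $\log|F|$ is subharmonic. Hence the Poisson integral at $1-\epsilon$ of the nonnegative function $\log(K/|F(e^{i\omega})|)$ is at most $\log 2K$. The Poisson kernel is at least $\epsilon/(\epsilon^2+\omega^2)\ge c\epsilon b^2$ on $|\omega|\le\pi/(2b)$. Therefore
$$b\int_{|\omega|\le\pi/(2b)}\log\frac K{|F(e^{i\omega})|}\,d\omega\le C(1+m/b).\tag{4.10}$$

Let $\varphi/(2\pi)$ be the spectral density of the stationary sequence $(x'D_i)_i$. Keeping one term of the aliasing formula gives, for $|\vartheta|\le\pi$,
$$\varphi(\vartheta)\ge\frac{\sin^4(\vartheta/4)}{b^2\sin^2(\vartheta/(4b))}\,|F(e^{i\vartheta/(2b)})|^2\ge c\,\vartheta^2\,|F(e^{i\vartheta/(2b)})|^2 .$$
By the Kolmogorov–Szegő formula, the variance of $x'D_i$ given its predecessors is at least $\exp\{(2\pi)^{-1}\int\log\varphi\}$. By (4.10) this is at least $\Xi_0^{-2}$, where $\Xi_0=e^{C(1+m/b)}$. The joint density of $(x'D_i)_{i\le N}$ is thus at most $(\Xi_0/\sqrt{2\pi})^N$. Integrating over a ball gives
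$$P(x'\hat\Omega x\le t^2)\le(2t\Xi_0)^N.$$
Put $t=1/(2400K_1\Xi_0^2)$, and take a $t/(2K_1)$-net of the unit sphere with at most $(6K_1/t)^p$ points. Since $N\ge2p$, the probability that $x'\hat\Omega x\le t^2$ at some point of the net is at most $(24K_1\Xi_0^2t)^p\le0.01$. Otherwise $\|\hat\Omega\|\le K_1^2$ implies $\hat\Omega\succeq(t/2)^2I$. This proves (4.9).

*Step 2: one scan of $W_0$.* Let $T=\hat\Omega^{-1}$ on the event in (4.9), and $T=0$ elsewhere. Here $\sum_j\|\Phi_j\|_F\le K\sqrt p$ and $\sum_{j\ge\ell}\|\Phi_j\|_F\le C\sqrt{pm/n}\le C\sqrt\Xi$. Decompose
$$\hat\delta'T\varepsilon_t=w'T\varepsilon_t^0+w'T\varepsilon_t^1+(e^1)'T\varepsilon_t .$$
Use (4.1) for the first term and Cauchy–Schwarz for the other two, and treat $e'T\delta$ in the same way. Lemma 4.1(a) gives
$$\|\hat\delta'T\varepsilon\|_*+\sqrt n\,E|e'T\delta|\le C\Xi^{3/2}(|\delta|^2+p/n)^{1/2}.$$
On the event in (4.9), $\delta'T\delta\ge|\delta|^2/K_1^2$. Markov's inequality and Lemma 4.2, with $\Delta_0=|\delta|^2/(2K_1^2)$, yield
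$$r^*\le1+C\Xi^3\Big(\frac1\Lambda+\frac p{n\Lambda^2}\Big).\tag{4.11}$$
If the radius required in that lemma exceeds $\ell$, then (4.11) follows instead from $r^*\le n$.

*Step 3: removing $\Xi$ from the first term.* Let $K_2,K_3$ be large constants, $g=\lceil K_2/\Lambda\rceil$ and $N'=\lfloor\ell/g\rfloor$.

If $N'<K_3\Xi^2p$, then $n\le C\Xi^2p(1+1/\Lambda)$. For $\Lambda\le1$ this gives $1/\Lambda\le C\Xi^2p/(n\Lambda^2)$. For $\Lambda>1$ it gives $\Xi^3/\Lambda\le1+\Xi^6/\Lambda^2\le1+C\Xi^8p/(n\Lambda^2)$. In both cases (4.11) is enough.

Now suppose $N'\ge K_3\Xi^2p$. Divide time into blocks $((i-1)g,ig]$. Draw $U$ uniformly from $\{0,\dots,N'-1\}$, independently of the data. From the times $Ug+(0,\ell]$ compute three quantities: the matrix $\hat\Omega$; the mean $\hat\mu_1$ of the first $N'$ block averages; and $\hat\Gamma$, equal to $g$ times their empirical covariance matrix. Let $\hat\mu_2$ be the mean over $Ug+(n-2\ell,n-\ell]$, which estimates $\mu_2=\mu_1+\delta$. Set
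$$S_1=\hat\Gamma+\hat\Omega,\qquad v=S_1^{-1}(\hat\mu_2-\hat\mu_1),\qquad\bar\mu=(\hat\mu_1+\hat\mu_2)/2 .$$
The estimator is $g\hat\imath$, where $\hat\imath$ minimizes $\sum_{t=1}^{ig}v'(X_t-\bar\mu)$ over $0\le i\le n/g$.

By stationarity, the process $\tilde\varepsilon_t=\varepsilon_{t+Ug}$ is independent of $U$. The quantities $S_1$, $v$ and $\bar\mu$ are functions of this process. Let $\bar\varepsilon_i$ be its block averages. Let $\Gamma=g\operatorname{Var}(\bar\varepsilon_i)\preceq K^2I$, and let $\tilde\Gamma$ be the average of $g\bar\varepsilon_i\bar\varepsilon_i'$ over $|i|\le n/g$.

For a unit vector $x$, the Gaussian vector $(\sqrt g\,x'\bar\varepsilon_i)_i$ has a covariance matrix of norm at most $K^2$. Apply Bernstein's inequality for weighted chi-square sums on a $1/4$-net, and Markov's inequality to the two means. With probability at least $0.95$, the event in (4.9) holds together with
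$$|\hat\mu_1-\mu_1|+|\hat\mu_2-\mu_2|\le C\sqrt{p/n},\qquad\|\hat\Gamma-\Gamma\|+\|\tilde\Gamma-\Gamma\|\le C\sqrt{p/N'} .$$
Fix such a path $\tilde\varepsilon$. For large $K_3$ we have $\tilde\Gamma\preceq S_1$ and $\Xi^{-1}I\preceq S_1\preceq CI$. Hence $\Delta_1:=\delta'S_1^{-1}\delta\ge c\Lambda$. Since $n\Lambda\ge K_3\Xi^2p$, also $|S_1^{-1/2}(\hat\mu_j-\mu_j)|^2\le\Delta_1/100$ for $j=1,2$. It follows that
$$v'(\mu_2-\bar\mu),\ \ v'(\bar\mu-\mu_1)\in[\Delta_1/4,\Delta_1],\qquad v'\tilde\Gamma v\le2\Delta_1 .$$

Let $i_0=\lfloor k_0/g\rfloor$. If $|\hat\imath-i_0|\ge10$, then the average of $|v'\bar\varepsilon_i|$ over some interval $(i_0-U,i_0-U+s]$ or $(i_0-U-s,i_0-U]$ is at least $\Delta_1/8$. By the Hardy–Littlewood maximal inequality on $\ell^2(\mathbb Z)$, the number of such values of $U$ is at most
$$C\Delta_1^{-2}\sum_{|i|\le n/g}(v'\bar\varepsilon_i)^2\le\frac{Cn}{g^2\Delta_1}\le\frac{CN'}{K_2}.$$
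For large $K_2$ the total failure probability is below $1/8$. Thus $r^*\le10g\le C(1+1/\Lambda)$, which completes the upper bound.

**Lower bound.** Let $r=r^*$. Unless $r\ge cn$, we can choose dates $k$ and $l=k+2r$ in $W_0$. With white noise and a known jump of squared norm $\Lambda$, their Kullback–Leibler divergence is $r\Lambda$. Pinsker's inequality gives $r\ge c/\Lambda$. For the remaining term we let half of the series hide the low frequencies of the other half.

*Step 1: a submodel.* Put
$$q=\lfloor p/2\rfloor,\qquad d=\lfloor q/4\rfloor,\qquad g=\lceil2n/d\rceil,\qquad L=\min\{\lfloor m/g\rfloor,\lceil\log p\rceil\}.$$
Then $g\asymp n/p$, and $Lg\le\min(m,n)$ for large $p$. Let $(f_j)$ be the $L$-fold convolution of the uniform law on $\{0,\dots,g-1\}$. Take $\mu_1=0$ and
$$\Phi_j=\begin{pmatrix}I(j=0)\,I_q&0\\0&f_jI_{p-q}\end{pmatrix},\qquad B=\begin{pmatrix}I_q&\Pi'\\0&I_{p-q}\end{pmatrix},\qquad\delta=\begin{pmatrix}\theta\\0\end{pmatrix}.$$
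For every $\Pi$, condition (A) holds with $K=3$, and $\delta'\Omega^{-1}\delta=|\theta|^2$. Let $Z$ be the $n\times(p-q)$ matrix of the last $p-q$ series, and let $u_k=(I(t>k))_{t\le n}$. The first $q$ series form the matrix $u_k\theta'+Z\Pi$ plus white noise.

*Step 2: the span of $Z$ nearly contains each step.* We claim that
$$E\operatorname{dist}(u_k,\operatorname{span}Z)^2\le Cn(4^{-L}+L/p)\le Cn/\Psi.\tag{4.12}$$
The second inequality follows from the choice of $L$. The first is trivial for $L=0$, so let $L\ge1$.

Let $\mathcal F$ be convolution with $f$ on $\mathbb Z/2n\mathbb Z$. We may realize $Z$ as rows $1,\dots,n$ of $\mathcal FG$, where $G$ is a $2n\times(p-q)$ standard Gaussian matrix. Let $\mathcal R$ be the orthogonal projection onto the frequencies $\pi j/n$ with $|j|\le d$. For $d<|j|\le n$, the eigenvalue of $\mathcal F$ has modulus at most $(n/(g|j|))^L\le2^{-L}d/|j|$. Thus
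$$\|\mathcal F(I-\mathcal R)\|\le2^{-L},\qquad\|\mathcal F(I-\mathcal R)\|_F^2\le2d\,4^{-L}.$$

We now use the range-finding argument of Halko et al. (2011). Let $x\in\mathbb R^{2n}$ be the indicator of $(k,n]$, and let $y$ be the minimum-norm solution of $\mathcal RGy=\mathcal Rx$. The formula for the mean of an inverse Wishart matrix gives
$$E|y|^2=\frac{|\mathcal Rx|^2}{p-q-2d-2}\le\frac{Cn}p .$$
Since $y$ is independent of $(I-\mathcal R)G$,
$$E|\mathcal Fx-\mathcal FGy|^2=|\mathcal F(I-\mathcal R)x|^2+\|\mathcal F(I-\mathcal R)\|_F^2\,E|y|^2\le Cn4^{-L}.$$
On $\{1,\dots,n\}$, the vectors $\mathcal Fx$ and $u_k$ differ in at most $Lg$ entries, each by at most 1. This proves (4.12). The same bound holds for $u_l$.

*Step 3: two mixtures.* Give $\theta$ and $\Pi$ independent centered Gaussian entries, of variances $2\Lambda/q$ and $\phi^2$ respectively. For large $p$, $P(|\theta|^2\ge\Lambda)\ge7/8$. An estimator attaining $r^*$ therefore fails with probability at most $1/4$ under the mixture with date $k$, and likewise under the mixture with date $l$. Their total variation distance is thus at least $1/2$.

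The law of $Z$ is the same under both mixtures. Given $Z$, multiply the first $q$ series by $(I+\phi^2ZZ')^{-1/2}$. With date $k$ they become i.i.d. $\mathcal N(0,I+(2\Lambda/q)v_kv_k')$, where $v_k=(I+\phi^2ZZ')^{-1/2}u_k$.

For $\Theta_1,\Theta_2\succeq I$, the divergence between $\mathcal N(0,\Theta_1)$ and $\mathcal N(0,\Theta_2)$ is at most its symmetrized version, which is
$$\tfrac12\operatorname{tr}\{(\Theta_1-\Theta_2)(\Theta_2^{-1}-\Theta_1^{-1})\}\le\tfrac12\|\Theta_1-\Theta_2\|_F^2 .$$
Pinsker's inequality, applied conditionally on $Z$, gives
$$\tfrac12\le\frac\Lambda{\sqrt q}\,E\big\{|v_k-v_l|\,(|v_k|+|v_l|)\big\}.$$
Here $|v_k-v_l|^2\le2r$. As $\phi\to\infty$, $|v_k|$ decreases to $\operatorname{dist}(u_k,\operatorname{span}Z)$. Hence (4.12) yields
$$1\le C\,\frac{\Lambda^2}p\,\frac n\Psi\,\min\Big\{r,\frac n\Psi\Big\}.$$
Thus either $r\ge cn$, or both $r\ge c\Psi p/(n\Lambda^2)$ and $n\Lambda>c\Psi\sqrt p$. This proves both lower bounds. ∎

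### 4.4 Proof of Theorem 2.3 and Corollary 2.2

In standardized coordinates, (A) gives $\sigma\asymp|B'\delta|$, $\gamma\asymp\|B\|$ and $\gamma_4^2\asymp\|B'B\|_F$. Hence $\alpha^2\asymp V$ and $h\asymp H$. Theorem 2.1 proves (a), and it gives tightness in (b) and (c).

**A common approximation.** With probability tending to one, the second window is one of two deterministic subsets of $W^*=[k_0-3\ell,k_0+3\ell]$. Let $W$ be either of them. Let $a^*$ and $w_*$ be the versions of $a$ and $w$ for $W^*$. We make three approximations.

- By (D), the bound (4.6) is $o(\alpha)$.
- The difference $\hat\delta'\varepsilon-w'\varepsilon^0$ has mean $d$, and each of its terms involves a lag of at least $\ell$. Since $\sum_{j\ge\ell}\|\Phi_j\|\le K\sqrt{m/\ell}\to0$, the proof of (4.5) bounds its centered seminorm by $o(\alpha)$.
- We have $|a-a^*|^2=O(\ell/n^2)$, and $w-w_*$ is independent of $\varepsilon^0$ on $W^+$. Lemma 4.1(a) gives $\|(w-w_*)'\varepsilon^0\|_*\le C|a-a^*|\gamma_4^2=o(\alpha)$.

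By (4.7), $\Delta/J\to1$ in probability. The two block means of $\xi$ are $O_P(\alpha/\sqrt\ell)+o(J)=o_P(J)$, so $(y_+-y_-)/J\to1$ as well. For each fixed $x$, (4.2) now gives, uniformly in $|s|\le x(H\vee1)$,
$$\mathbb M(s)/J=|s|/2+\Sigma_s(w_*'\varepsilon^0)/J+o_P(H\vee1).\tag{4.13}$$
The main terms are the same for both windows.

We use the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). It says that tight minimizers converge in law if the criteria converge weakly, uniformly on compact sets, to a continuous process with a unique minimizer. It remains to identify the limit in (4.13).

**Proof of (c).** Since $E|w_*'\varepsilon_t^0-\delta'\varepsilon_t|\le C\gamma_4^2/\sqrt n+o(\alpha)=o(J)$, the limit is $|s|/2+Z(s)$.

**Proof of (b).** Let $z=B'w_*$ and $r=xH$. The vector $z$ is independent of the $\eta_t$ with $|t-k_0|\le2\ell$, and
$$w_*'\varepsilon_t^0=\sum_{j<\ell}z'\Phi_j\eta_{t-j}.$$
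Condition on $z$. Replacing $\eta_{t-j}$ by $\eta_t$ changes the $j$th contribution to $\Sigma_s$ by two sums of $j$ consecutive terms. The expected maximum of this change over $|s|\le r$ is at most $C|z|\,\|\Phi_j\|(rj)^{1/4}$. For $1\le j\le r$, this follows from Doob's $L^4$ inequality on $O(r/j)$ blocks of length $2j$. For $j>r$ it follows from Doob's $L^2$ inequality, which also bounds the omitted terms $z'\Phi_j\eta_t$ with $j\ge\ell$. Summing over $j$,
$$\max_{|s|\le r}\big|\Sigma_s(w_*'\varepsilon^0)-\Sigma_s(z'\eta)\big|=O_P\big(|z|(rm)^{1/4}\big)=o_P(|z|\sqrt H).$$
Given $z$, the variables $z'\eta_t/|z|$ are i.i.d. and standardized, with fourth moment at most $\nu+3$. The invariance principle for triangular arrays shows that $s\mapsto\Sigma_{\lfloor sH\rfloor}(z'\eta)/(|z|\sqrt H)$ converges to $\mathbb B$ on compact sets.

Since $JH=\sqrt{VH}$, it remains to prove $|z|^2/V\to1$. Put $z^\circ=B'\delta+B'B\sum_sa_s^*\eta_s$. From $|a^*-a^*_{\cdot+j}|\le C\sqrt j/n$ and (A),
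$$\|z-z^\circ\|_{L^2}\le C\|B'B\|_F\sqrt{m/(n\ell)}=o(\sqrt V).$$
Since $|a^*|^2\sim1/\{n\tau(1-\tau)\}$, we have $E|z^\circ|^2\sim V$. Lemma 4.1 gives $\operatorname{Var}(|z^\circ|^2)\le C\gamma^4V/n=o(V^2)$. This proves (b), by the symmetry of $\mathbb B$.

**Proof of Corollary 2.2.** Lemma 4.3 gives $\|BB'-I\|\to0$ in standardized coordinates. Hence $J\sim\Lambda$ and $V\sim\Lambda+p/\{n\tau(1-\tau)\}$. The condition $H_0=o(n)$ implies $n\Lambda\gg\sqrt p$, so (4.8) gives (S), (L) and (D). Next, $nV\ge cp\to\infty$, which is the condition in (b). If $H_0=O(1)$, then $\gamma_4^4/(nJ^2)=O(p/n)\to0$, which is the condition in (c). ∎

### 4.5 Proof of Theorem 3.1

Work in standardized coordinates with either possible second window. By (4.8),
$$\|\hat\delta-w_*\|_{L^2}\le|a|\rho+|a-a^*|\gamma_F=o(\sqrt V).$$
The bounds of Section 4.2 give
$$\|Q\hat\delta\|_{L^2}\le C\big(\sqrt\kappa\,\alpha+\rho/\sqrt n\big)=o(\sqrt V).$$
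Since $\|BB'-I\|\to0$, we have $|w_*|^2\sim|z|^2$. The proof that $|z|^2/V\to1$ did not use $H/m\to\infty$, so it applies here. Hence $\hat\delta'S^{-1}\hat\delta/V\to1$ in probability. Together with $(y_+-y_-)/J\to1$, this gives $\hat H/H\to1$. Corollary 2.2 and Theorem 2.3(a),(b) complete the proof. ∎
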